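# SECOND ORDER CONDITIONS FOR $\mathscr F$-CONVEXITY: SHORT PROOFS AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

## Abstract

The main results of Ben-Tal and Ben-Israel (1976) on $\mathscr F$-convex functions are their Theorems 5.1 and 5.5. Short proofs are given of the first, and of the necessity half of the second, as stated. The sufficiency half of the second is shown to be false in every dimension $n\ge2$. For suitably regular families it is then proved in two corrected forms: one adds a Palais–Smale condition, and the other assumes that the family realizes all values and slopes and satisfies a dual injectivity condition.

## Introduction

A function is $\mathscr F$-convex if at each point some member of the family $\mathscr F$ touches its graph from below. Theorem 5.5 of Ben-Tal and Ben-Israel (1976), cited below as [BB], asserts that a positive definite generalized Hessian and an injective, proper generalized gradient imply strict $\mathscr F$-convexity.

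**This assertion is false, so the theorem has no proof at its printed strength.** The argument in [BB] applies a theorem of Leighton (1966), which requires that there be no critical point at infinity. That requirement is not checked, and it does not follow from the hypotheses.

Section 2 fixes the notation.

Section 3 proves Theorem 5.1 of [BB] and the necessity half of Theorem 5.5. It also proves the sufficiency half, under the regularity used in [BB], once properness is replaced by a weak form of Leighton's requirement (Theorem 3.4). One connectedness argument takes the place of Leighton's theorem and of the Morse theory behind it.

Section 4 gives a $C^\infty$ counterexample to the printed assertion.

Section 5 shows that the printed hypotheses on the function do suffice for jointly $C^2$ families which realize all values and slopes and satisfy a dual injectivity condition (Theorem 5.2). The counterexample fails to be such a family only because it omits a half-line of slopes.

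## 2. Definitions and requirements on $\mathscr F$

**2.1 Definitions.** The members of $\mathscr F$ are differentiable functions $F(x^*,\xi^*;\cdot)$ on $X\subset R^n$, depending continuously on $(x^*,\xi^*)\in X^*\times\Xi^*\subset R^n\times R$. Let $Z$ be the set of all pairs $(F,F_x)$ that occur, over all members and all points.

The family is in *class $\mathbf A$* if, for each $x\in X$, the map $(x^*,\xi^*)\mapsto(F,F_x)$ is a bijection onto $Z$. It is in *class $\mathbf C$* if $F$ is strictly decreasing in $\xi^*$.

Let $S\subset X$ be open. A function $f$ is *$\mathscr F$-convex in $S$* if for each $x\in S$ some member equals $f$ at $x$ and is at most $f$ on $S$. It is *strictly $\mathscr F$-convex* if the inequality can be taken strict off $x$.

We write $f\approx\mathscr F$ in $S$ if $f$ is differentiable and $(f,f_x)\in Z$ on $S$. If also $\mathscr F\in\mathbf A$, the equations

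$$f(x)=F(x^*,\xi^*;x),\qquad f_x(x)=F_x(x^*,\xi^*;x)\tag{2.1}$$

have a unique solution $(x_f^*(x),\xi_f^*(x))$. The map $x_f^*$ is the *$\mathscr F$-gradient*. Put

$$h^x(z)=f(z)-F(x_f^*(x),\xi_f^*(x);z),\qquad H(x)=h^x_{zz}(x),$$

the latter whenever the second derivatives exist. Both $h^x$ and $h^x_z$ vanish at $x$.

A member supporting $f$ at $x$ is tangent to it there, and so solves (2.1). Hence $f$ is $\mathscr F$-convex exactly when every $h^x\ge0$, and strictly so exactly when every $h^x>0$ off $x$.

**2.2 The assertion of [BB, Theorem 5.5].** Its standing hypotheses are

(S) $X=S=R^n$, $\mathscr F\in\mathbf A\cap\mathbf C$, $f\approx\mathscr F$, and $f$ and all members of $\mathscr F$ are $C^2$.

The sufficiency half claims that $f$ is strictly $\mathscr F$-convex if

(a1) $x_f^*$ is one to one;

(a2) inverse images of bounded sets under $x_f^*$ are bounded;

(b) $H(x)$ is positive definite for all $x$.

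The necessity half is Theorem 3.2 below.

## 3. Second order conditions for $\mathscr F$-convexity

**3.1 Theorem** ([BB, Theorem 5.1]). *Let $\mathscr F\in\mathbf A$ and $f\approx\mathscr F$ in $S$, with $f$ and the members of $\mathscr F$ twice differentiable.*

(i) *If $f$ is $\mathscr F$-convex in $S$, then $H$ is positive semidefinite on $S$.*

(ii) *Let $S$ be convex, let these functions be $C^2$ in $S$, and suppose that*

$$\Big\langle y,\int_0^1h^x_{zz}(x+sy)\,y\,ds\Big\rangle\ge0\qquad(x,\ x+y\in S).\tag{3.1}$$

*Then $f$ is $\mathscr F$-convex in $S$, and strictly so if (3.1) is strict for $y\ne0$.*

PROOF. (i) The function $h^x$ has a minimum at $x$.

(ii) The integral equals $h^x_z(x+y)$. So (3.1), applied to $ty$, says that $\frac{d}{dt}h^x(x+ty)\ge0$ for $0<t\le1$. Thus $h^x(x+y)\ge h^x(x)=0$. The strict case is the same. □

**3.2 Theorem.** *Assume* (S). *If $f$ is strictly $\mathscr F$-convex, then $x_f^*$ is one to one and $H$ is positive semidefinite.*

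PROOF. Let $x_f^*(x)=x_f^*(y)$ with, say, $\xi_f^*(x)\le\xi_f^*(y)$. Since $\mathscr F\in\mathbf C$, we have $h^x(y)\le h^y(y)=0$, so $y=x$. The rest is Theorem 3.1(i). □

**3.3 Regularity.** The proof of sufficiency in [BB] inverts $F$ in $\xi^*$ and differentiates the inverse twice; see (3.10), (4.14) and (5.7) there. We make this regularity explicit.

(R) $\Xi^*$ is an open interval, $F$ is $C^2$ in $(\xi^*,x)$, and $F_{\xi^*}<0$. For all $x,z$, the equation $F(x_f^*(x),\xi^*;z)=f(z)$ has a solution $\xi^*=T^x(z)$.

The function $T^x$ is then $C^2$, by the implicit function theorem. We replace (a2) by the following Palais–Smale condition.

(c) For no $x$ is there a sequence $|z_k|\to\infty$ with $T^x(z_k)$ bounded and $T^x_z(z_k)\to0$.

Leighton's theorem needs the stronger condition $\liminf_{|z|\to\infty}|T^x_z(z)|>0$. For the affine family $T^x_z(z)=f_x(x)-f_x(z)$, so in that case (a2) implies both conditions.

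**3.4 Theorem.** *Assume* (S) *and* (R). *If* (a1), (b) *and* (c) *hold, then $f$ is strictly $\mathscr F$-convex in $R^n$.*

PROOF. Fix $x$, and put $p=x_f^*(x)$ and $u=\xi_f^*(x)-T^x$. Since $F$ decreases in $\xi^*$, the functions $u$ and $h^x$ have the same sign. We must show that $u>0$ off $x$.

If $u_z(z)=0$, then differentiating $f(z)=F(p,T^x(z);z)$ shows that $(p,T^x(z))$ solves (2.1) at $z$. By (a1), $z=x$. So $u$ has no critical point other than $x$.

By (b), $u>0$ on some punctured ball $0<|z-x|\le\delta$. Let $m$ be the minimum of $u$ on $|z-x|=\delta$, and put $U=\{|z-x|<\delta,\ u<m\}$.

The equation $\dot z=-u_z/(1+|u_z|)$ defines a global continuous flow, along which $u$ does not increase. Let

$$A=\{z:\ u\ge0\text{ on the whole forward orbit of }z\}.$$

This set is closed. It contains $U$, since an orbit starting in $U$ cannot reach the sphere $|z-x|=\delta$.

It is also open. On an orbit in $A$, the function $u$ is bounded, so $\dot u\to0$, and hence $u_z\to0$, along some sequence of times. By (c), the corresponding points accumulate at a critical point, which must be $x$. So the orbit enters the open set $U$. Nearby orbits then do the same, and they belong to $A$ because $u$ does not increase.

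Hence $A=R^n$ and $u\ge0$. A zero of $u$ is therefore a critical point, and equals $x$. □

## 4. A counterexample

**4.1 Theorem.** *For each $n\ge2$ there are $C^\infty$ functions $f$ and $F(x^*,\xi^*;x)=\phi(x^*,x)-\xi^*$, with $X=X^*=R^n$ and $\Xi^*=R$, such that* (S), (R) *and* (b) *hold and $x_f^*$ is the identity, but $f$ is not $\mathscr F$-convex.*

Since the identity satisfies (a1) and (a2), this refutes the sufficiency half of [BB, Theorem 5.5]. The idea is to take the Legendre transform of a locally convex function which jumps across a slit.

PROOF. It suffices to treat $n=2$. For larger $n$, add $\sum_{j\ge3}x_j^*x_j$ to $\phi$ and $\frac12\sum_{j\ge3}x_j^2$ to $f$.

*Step 1: a function on the slit plane.* Let

$$P=R^2\setminus\{(p_1,0):p_1\le0\},\qquad q(p)=|p|+p_1.$$

The function $q$ is convex, and it is smooth and positive on $P$. Let $\eta$ vanish on $[0,\infty)$, and put $\eta(s)=\int_s^0(t-s)e^{1/t}dt$ for $s<0$. Then $\eta$ is smooth and convex, $\eta(-1)>0$, and $\eta'(s)\to-\infty$ as $s\to-\infty$. Define $g$ on $P$ by

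$$g(p)=\tfrac12q^2+\tfrac12p_2^2+\begin{cases}\eta(p_1),&p_2>0,\\0,&p_2\le0.\end{cases}$$

This is smooth, since $\eta(p_1)$ vanishes near each point of the positive $p_1$-axis. Subscripts on $g$ and $q$ denote partial derivatives, and $e_1,e_2$ is the standard basis. We have $g_{pp}\ge q_pq_p^T+e_2e_2^T$ and $q_1=q/|p|>0$. So $g_{pp}$ is positive definite.

*Step 2: coordinates on $P$.* On each horizontal section $P\cap\{p_2=t\}$, the function $g_1$ has positive derivative. It equals $q^2/|p|$, plus $\eta'(p_1)$ when $t>0$. The term $q^2/|p|$ tends to $0$ at the left end of the section and to $\infty$ at the right end. So the range of $g_1$ is $R$ if $t>0$, and $(0,\infty)$ if $t\le0$. Therefore $p\mapsto(g_1(p),p_2)$ is a diffeomorphism of $P$ onto

$$\Omega=\{(s,t):s>0\text{ or }t>0\}.$$

On $\Omega$ the function $\tau=s+t+\sqrt{s^2+t^2}$ is smooth, positive and nondecreasing in $t$. For $s\le0$ it tends to $0$ as $t\downarrow0$. So $t-1/\tau$ has positive $t$-derivative and maps each vertical section of $\Omega$ onto $R$. Thus $(s,t)\mapsto(s,t-1/\tau)$ is a diffeomorphism of $\Omega$ onto $R^2$.

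Let $\pi:R^2\to P$ be the inverse of the composite of these two diffeomorphisms, and put $\psi=g_p\circ\pi$. Then $D\psi=g_{pp}D\pi$ is invertible, and the first component of $\psi(x)$ is $x_1$.

*Step 3: the hypotheses.* Define

$$F(x^*,\xi^*;x)=\langle\pi(x^*),\psi(x)\rangle-\xi^*,\qquad f(x)=\langle\pi(x),\psi(x)\rangle-g(\pi(x)).$$

Since $\psi=g_p\circ\pi$, the terms of $f_x$ containing $D\pi$ cancel, and

$$F_x=D\psi(x)^T\pi(x^*),\qquad f_x=D\psi(x)^T\pi(x).\tag{4.1}$$

The invertible matrix $D\psi(x)^T$ fixes $e_1$. It therefore fixes the slit pointwise and maps $P$ bijectively onto itself. Hence $Z=R\times P$, $\mathscr F\in\mathbf A$ and $f\approx\mathscr F$. Membership in $\mathbf C$ and condition (R) are immediate.

By (4.1), $x_f^*(x)=x$ and $\xi_f^*(x)=g(\pi(x))$. Also $h^x_z(z)=D\psi(z)^T(\pi(z)-\pi(x))$, so

$$H=D\psi^TD\pi=D\pi^Tg_{pp}D\pi$$

is positive definite.

*Step 4: the conclusion fails.* With $p=\pi(x)$ and $p'=\pi(z)$,

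$$h^x(z)=g(p)-g(p')+\langle g_p(p'),p'-p\rangle.$$

Take $p=(-1,-\varepsilon)$ and $p'=(-1,\varepsilon)$, where $\varepsilon>0$. Then $g(p)-g(p')=-\eta(-1)$, and $g_2(p')=\varepsilon(1+q(p')/|p'|)\le3\varepsilon$. Hence

$$h^x(z)\le-\eta(-1)+6\varepsilon^2,$$

which is negative for small $\varepsilon$. □

## 5. Families which realize all slopes

For the following families, hypotheses (a1), (a2) and (b) need no change.

**5.1 Definition.** A family is in *class $\mathbf A^*$* if

(i) $X=X^*=R^n$, $\Xi^*=R$, $F$ is $C^2$ in all its variables, and $F_{\xi^*}<0$;

(ii) $\mathscr F\in\mathbf A$, with $Z=R\times R^n$;

(iii) $Q(x^*,\xi^*;x)=F_{x^*}/F_{\xi^*}$ is one to one in $x$, for each $(x^*,\xi^*)$.

The affine family is in $\mathbf A^*$. The planar family of Section 4 satisfies (i). It also satisfies (iii), because $\psi$ preserves the first coordinate and has a nonvanishing Jacobian, and so is one to one. Only the condition on $Z$ fails.

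**5.2 Theorem.** *Let $\mathscr F\in\mathbf A^*$ and $f\in C^2(R^n)$. If* (a1), (a2) *and* (b) *hold, then $f$ is strictly $\mathscr F$-convex in $R^n$.*

PROOF. We use invariance of domain (Brouwer (1912)): a continuous one to one map $R^N\to R^N$ is open.

*Step 1: the parameter as a variable.* By (ii), the map $(p,\xi,z)\mapsto(F,F_x,z)$ is a continuous bijection of $R^{2n+1}$, and hence a homeomorphism. So $x_f^*$ and $\xi_f^*$ are continuous. The map $x_f^*$ is open by (a1) and has closed range by (a2). It is therefore a homeomorphism of $R^n$. Let $\chi$ be its inverse, and put $\gamma=\xi_f^*\circ\chi$.

The pair $(\xi^*,x)=(\gamma(p),\chi(p))$ solves (2.1) with $x^*=p$. The Jacobian of that system in $(\xi^*,x)$ is block triangular, with diagonal blocks $-F_{\xi^*}$ and $H$. So $\gamma$ and $\chi$ are $C^1$. Differentiating the first equation gives $\gamma_p=-Q(p,\gamma(p);\chi(p))$, so $\gamma$ is $C^2$. Thus

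$$u(p,z)=f(z)-F(p,\gamma(p);z)=h^{\chi(p)}(z)$$

is $C^2$, and

$$u_p=-F_{\xi^*}\,\big[Q(p,\gamma(p);z)-Q(p,\gamma(p);\chi(p))\big].$$

By (iii), $u_p$ vanishes exactly on $\Delta=\{z=\chi(p)\}$. On $\Delta$ we have $u=0$, $u_z=0$ and $u_{zz}=H$. By (b) and Taylor's formula, each point of $\Delta$ has a neighbourhood in which $u>0$ off $\Delta$.

It suffices to prove $u\ge0$, since any zero of $u$ then has $u_p=0$ and lies in $\Delta$.

*Step 2: a flow.* Fix $(p_1,z_0)$. Let $\Gamma$ be the segment joining it to $(x_f^*(z_0),z_0)\in\Delta$, and take $L>\max_\Gamma u\ge0$.

Bounds on $z$, $u$ and $u_z$ give bounds on $F$ and $F_x$, and hence on $p$, by the first homeomorphism of Step 1. So there is a $\rho$ with $\Gamma\subset\{|p|<\rho\}$ such that

$$|u_z|\ge L\quad\text{whenever}\quad|p|\ge\rho,\quad|z-z_0|\le1,\quad0\le u\le L.\tag{5.1}$$

Put $\theta=\min\{1,\max\{0,|p|-\rho\}\}$ and $V=-((1-\theta)u_p,\ \theta u_z)$. The field $V/(1+|V|)$ is bounded and locally Lipschitz, and along its flow

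$$-\dot u=\frac{(1-\theta)|u_p|^2+\theta|u_z|^2}{1+|V|}\ge0.\tag{5.2}$$

As before, let $A$ be the closed set of points on whose forward orbits $u\ge0$.

Every $(p_*,z_*)\in\Delta$ with $|p_*|<\rho$ is interior to $A$. To see this, choose a small closed ball $B\subset\{|p|<\rho\}$ about $p_*$, and then an open ball $E$ about $z_*$, so that $u\ge0$ on $B\times E$ and $u>m>0$ on $\partial B\times E$. An orbit starting in $B\times E$ with $u<m$ keeps $z$ fixed and never reaches $\partial B\times E$.

*Step 3: connectedness.* Consider an orbit starting in $A\cap\Gamma$, with initial value $u_0<L$. It stays in $|p|\le\rho+1$, since $\dot p=0$ outside that ball. While $|z-z_0|\le1$, (5.1) and (5.2) give $L|\dot z|\le-\dot u$. Consequently $|z-z_0|\le u_0/L<1$ for all time.

The orbit is thus bounded, and it accumulates at a point where the numerator in (5.2) vanishes. At this point (5.1) forces $|p|<\rho$. So $\theta=0$ and $u_p=0$ there, and the point lies in $\Delta$. By Step 2 the orbit enters the interior of $A$. Nearby orbits do the same, and so belong to $A$.

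Hence $A\cap\Gamma$ is open and closed in $\Gamma$, and it contains the endpoint on $\Delta$. Therefore $\Gamma\subset A$ and $u(p_1,z_0)\ge0$. □

**5.3 Notes.** The function $T^x$, and the use of (a1) to locate its critical points, come from [BB]. Leighton (1966) proved that a strict local minimum of a $C^2$ function is global when there is no other critical point, finite or infinite. Szegö (1968) extended this to $C^1$ functions. For a single function, Calvert and Vamanamurthy (1980) show that some extra condition is needed.

The argument that a region of attraction is both open and closed is classical in stability theory, and no novelty is claimed for it. Condition (c) is of the type introduced by Palais and Smale (1964), and Theorem 3.4 could also be derived from the mountain pass theorem of Ambrosetti and Rabinowitz (1973). The function $\tau$ in Section 4 is, up to signs, the Fischer–Burmeister function of complementarity theory.

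Condition 5.1(iii) is condition G1\* of Trudinger (2014), and $\gamma$ is his local transform. The closest earlier results to Theorem 5.2 that I know are his Lemma 2.1 and Theorem 3.2 of Loeper and Trudinger (2021). They pass from local to global support under a Ma–Trudinger–Wang curvature condition and convexity assumptions on the domain. Theorem 5.2 uses neither, but requires (a1), (a2), strict positivity of $H$, and $Z=R\times R^n$. I do not know whether 5.1(iii) can be dropped from it.
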